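# Robustness characterizes uniform estimability of vector M-functionals over contamination neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an $\mathbb R^d$-valued functional on a contamination neighborhood of a known distribution. Suppose that it is the unique root of $d$ estimating equations, or that it is weakly continuous with convex level sets. We prove that it has a uniformly strongly consistent estimator if and only if it is uniformly continuous in total variation. The equations need not satisfy any monotonicity, boundedness, continuity or entropy condition. We also bound the minimax error on both sides by the Hellinger modulus of continuity, taken over a slightly larger neighborhood in the upper bound. The main tool is a finite-sample form of Wilks' theorem. It also yields uniform strong consistency and uniform asymptotic normality of plug-in estimators that are, respectively, uniformly continuous and uniformly differentiable in total variation on a family containing the empirical distributions.

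KEY WORDS: Uniform strong consistency, M-estimators, modulus of continuity, empirical likelihood, Borsuk–Ulam theorem.
MSC: 62F12, 62F35, 62C20.

## 1 Introduction

Robust estimators are used when the distribution $F$ of the data is only known to lie in a large family $\mathcal F$. An asymptotic guarantee is then informative only if one sample size serves the whole family. The basic guarantee of this kind is

$$\lim_{n\to\infty}\sup_{F\in\mathcal F}\mathrm P_F\{\sup_{m\ge n}|\hat\theta_m-\theta(F)|>\delta\}=0\quad\text{for every }\delta>0.\tag{1}$$

Berrendero (2003) proved (1) for the root of one monotone equation with bounded differences, and noted that this assumption mainly selects robust estimators. He left two problems open: systems of equations, and uniform limit distributions. Behind both lies the question of whether robustness is by itself the reason for uniform consistency. It is elementary that (1) forces $\theta$ to be uniformly continuous in total variation. The converse fails for general functionals, and there is no evident route to it, since a continuous distribution is at total variation distance one from all its empirical distributions.

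Earlier positive results use additional structure. Zieliński (1998) found the exact condition for (1) in the case of sample quantiles. Salibian-Barrera and Zamar (2004) treated location with an estimated scale, and Dudley, Sidenko and Wang (2009) treated the $t$ functionals of location and scatter. The general theory of vector equations, from Huber (1967) on, relies on laws of large numbers that are uniform in the parameter. Such laws can fail even for subgradients of convex losses in the plane (Tian and Royset, 2025). For convex losses, Areces and Duchi (2025) determined when the excess risk can be made uniformly small, and Areces, Duchi and Sommers (2026) found approximate roots by random perturbation. Donoho and Liu (1991) showed that the Hellinger modulus gives the optimal rate for real linear functionals on convex families. That principle is false on general convex families for bivariate functionals with convex level sets (Section 5).

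We prove that it holds on contamination neighborhoods $\mathcal F_\epsilon$ of a known distribution, in every dimension. Let $\epsilon<\epsilon'$. Suppose that on $\mathcal F_{\epsilon'}$ the functional is the unique root of $d$ equations, or is $\mathbb R^d$-valued and weakly continuous with convex level sets. Then its minimax root mean squared error on $\mathcal F_\epsilon$ satisfies

$$\frac14\,\omega_\epsilon\Big(\frac1{2\sqrt n}\Big)\le R_n(\epsilon)\le 10\,\omega_{\epsilon'}\Big(\sqrt{\frac d{(\epsilon'-\epsilon)n}}\Big),\tag{2}$$

where $\omega_\epsilon$ is the Hellinger modulus on $\mathcal F_\epsilon$. It follows that, for these functionals, uniform continuity in total variation on $\mathcal F_\epsilon$ is necessary and sufficient for some estimator to satisfy (1) there.

Section 2 gives the underlying inequality, and Section 3 allows for nuisance parameters. Section 4 contains (2), the characterization, and results for the ordinary plug-in estimator, including uniform asymptotic normality. Counterexamples and open questions are in Section 5, and the proofs are in an appendix.

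## 2 A general result on sampling error and robustness

Let $X_1,X_2,\dots$ be independent with distribution $F$ on a Polish space $\mathcal X$, and let $F_n$ be the empirical distribution. Write $\mathcal P_0$ for the finitely supported distributions, $\mathrm{KL}$ for the Kullback–Leibler divergence, $\mathrm{TV}(F,G)\doteq\sup_A|F(A)-G(A)|$, and $h^2(F,G)\doteq1-\int\sqrt{dF\,dG}$. Recall that $h^2\le\mathrm{TV}\le\sqrt2\,h$.

An estimation rule assigns a set $T(G)\subset\mathbb R^d$ to each $G\in\mathcal P_0$, and the estimator is any measurable choice $\hat\theta_n\in T(F_n)$. The level sets of the rule are $L_t\doteq\{G\in\mathcal P_0:t\in T(G)\}$. Throughout, rules, functionals and families of distributions are assumed to be Borel in the atoms and weights of a finitely supported argument (jointly with $t$, in the case of rules). The events below are then universally measurable.

We require one of the following two assumptions.

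**A1. Estimating equations**: *For $x\in\mathcal X$ and $t\in\Theta\subset\mathbb R^d$, the score $\psi(x,t)$ is a nonempty convex subset of $\mathbb R^d$, usually a single point. Call $t$ a root at $F$ if $\int\xi\,dF=0$ for some integrable $\xi$ with $\xi(x)\in\psi(x,t)$ for $F$-almost every $x$. Then $T(G)$ is the set of roots at $G$.*

**A2. Convex level sets**: *$T$ is single-valued on $\mathcal P_0$, every $L_t$ is convex, and $T(\sum_i w_i\delta_{x_i})$ is continuous in the weights for fixed atoms.*

Set-valued scores accommodate quantiles and nonsmooth convex losses. Assumption A2 involves no equation. It holds for the minimizer of $\int\rho(x,t)\,dG$ over a compact set of parameters, whenever $\rho$ is continuous in $t$ and the minimizer is always unique. See Gneiting (2011) for the role of convex level sets in loss minimization.

A *target* at $F$ means any root at $F$ under A1. Under A2 it means the limit in probability of $T(F_n)$, when that limit exists.

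**Theorem 1.** *Assume A1 and let $t$ be a root at an arbitrary $F$, or assume A2 and let $F\in\mathcal P_0$ and $t=T(F)$. Then, for all $n\ge1$ and $z\ge0$:*

*(a)* $\ \mathrm E_F\big[n\inf_{G\in L_t}\mathrm{KL}(F_n\|G)\big]\le d$.

*(b) With probability at least $1-e^{-z}$, for every $m\ge n$ there is $G\in L_t$ such that*

$$h^2(F_m,G)\le\frac{2d+3z}{n}.$$

The variable in (a) is minus the logarithm of an empirical likelihood ratio in which $G$ may also charge unobserved points. In regular cases its limit law is $\chi^2_d/2$ (Owen, 1990), so the bound $d$ is within a factor two of the best possible. Finite-sample bounds are known for the multinomial distribution (Agrawal, 2020) and, with a term logarithmic in $n$, for moment constraints (Agrawal, Koolen and Juneja, 2021). The idea of matching a mean exactly by a small perturbation also appears in Zhu, Jiao and Steinhardt (2022). Under A2, the number of constraints is replaced by the dimension of the range of $T$, which enters through the Borsuk–Ulam theorem.

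Theorem 1 says that sampling error can be undone by slightly altering the sample. Let

$$C_m(\eta)\doteq\bigcup\{T(G):G\in\mathcal P_0,\ h(G,F_m)\le\eta\}$$

be the set of values that such alterations can produce. The next assumption asks that this set be small. It is a uniform variant of the resistance of Boente, Fraiman and Yohai (1987), and it does not mention any limit.

**A3. Resistance**: *For every $\delta>0$ there is $\eta>0$ such that*

$$\lim_{n\to\infty}\sup_{F\in\mathcal F}\mathrm P_F\{\sup_{m\ge n}\operatorname{diam}C_m(\eta)>\delta\}=0.$$

**Theorem 2.** *Assume A1 or A2.*

*(a) Let $\theta$ be a target at an arbitrary $F$, and let $\eta=\sqrt{(2d+3z)/n}$. With probability at least $1-e^{-z}$, $\theta$ lies in the closure of $C_m(\eta)$ for all $m\ge n$.*

*(b) Assume also A3 and, under A1, that there is a root at each $F\in\mathcal F$. Then each $F\in\mathcal F$ has exactly one target $\theta(F)$, and every estimator $\hat\theta_m\in T(F_m)$ satisfies (1).*

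Part (a) provides a distribution-free confidence region for every such rule. It generalizes the interval between two order statistics that is used for a quantile.

Resistance can be checked deterministically. Given a family $\mathcal G$ and $\eta_0>0$, let $\mathcal G^\circ$ consist of the distributions whose closed total variation ball of radius $\eta_0$ lies in $\mathcal G$. We say that $\mathcal G$ *surrounds* $\mathcal F$ if, for some $\eta_0$,

$$\mathcal F\subset\mathcal G^\circ\quad\text{and}\quad p_n\doteq\sup_{F\in\mathcal F}\mathrm P_F\{F_m\notin\mathcal G^\circ\text{ for some }m\ge n\}\to0.$$

On a Euclidean space, a Kolmogorov ball surrounds every concentric ball of smaller radius.

Suppose that $\mathcal G$ surrounds $\mathcal F$ and that each $G\in\mathcal G$ has exactly one target $\theta(G)$. Define

$$\omega_{\mathcal G}(\eta)\doteq\sup\{|\theta(G)-\theta(G')|:G,G'\in\mathcal G,\ h(G,G')\le\eta\}.$$

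By Theorem 2(a), for $F\in\mathcal F$ and $2(2d+3z)\le n\eta_0^2$,

$$\mathrm P_F\Big\{\sup_{m\ge n}|\hat\theta_m-\theta(F)|>\omega_{\mathcal G}\Big(\sqrt{\tfrac{2d+3z}{n}}\Big)\Big\}\le e^{-z}+p_n.\tag{3}$$

For comparison, the two-point inequality of Le Cam (1973) states that

$$\int\min(dF^n,dG^n)\ge\tfrac12\{1-h^2(F,G)\}^{2n}.\tag{4}$$

If $h^2(F,G)\le z/(4n)\le1/2$, every estimator therefore errs by at least $|\theta(F)-\theta(G)|/2$, with probability at least $e^{-z}/4$, under $F$ or under $G$. When $\mathcal F=\mathcal G$ is the class of all distributions, (3) thus shows that the plain M-estimator is rate optimal for its own functional, for fixed $d$.

## 3 Nuisance parameters

Often only a function $g(T)$ is of interest. For example, a location equation may contain an auxiliary scale that solves a second equation. The stacked system then satisfies A1, and $g$ extracts the location.

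Let $g:\mathbb R^d\to\mathbb R^k$ be Borel. A target for $g$ means the image of a root under A1, and the limit in probability of $g(T(F_n))$ under A2.

**Theorem 3.** *Theorem 2 holds for $g(\hat\theta_m)$ and the targets for $g$, with $C_m(\eta)$ replaced by $g(C_m(\eta))$ both in its statement and in A3.*

The auxiliary estimator matters only through its contribution to $d$ and through the resistance of the final estimate. It need not be robust or consistent, and under A1 the score need not be continuous in the nuisance parameter. Theorem 2 of Berrendero (2003) allows an auxiliary estimator of any form, but requires its uniform complete convergence and a uniform continuity condition on the score.

## 4 Contamination neighborhoods

Fix a known distribution $F_0$, and let $\mathcal F_\epsilon$ be the set of mixtures $(1-\epsilon)F_0+\epsilon H$ with $H$ arbitrary. When $F_0$ is continuous and $\epsilon<1$, this family contains no empirical distribution. We therefore first study functionals defined only on the neighborhood, and then return to plug-in estimators.

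On a given neighborhood, the functional $\theta$ is required to satisfy one of the following.

**A4.** *For some score as in A1, $\theta(F)$ is the unique root at each $F$ in the neighborhood.*

**A5.** *$\theta$ takes values in $\mathbb R^d$, is weakly continuous, and has convex level sets.*

### 4.1 Minimax error and the exact condition

Put $\omega_\epsilon\doteq\omega_{\mathcal F_\epsilon}$ and

$$R_n(\epsilon)\doteq\inf_{\tilde\theta_n}\sup_{F\in\mathcal F_\epsilon}\big(\mathrm E_F|\tilde\theta_n-\theta(F)|^2\big)^{1/2},$$

where the infimum runs over all estimators.

**Theorem 4.** *Let $0\le\epsilon<\epsilon'\le1$, and assume A4 or A5 on $\mathcal F_{\epsilon'}$. Then (2) holds for every $n$.*

For fixed $d$, this determines the order of $R_n(\epsilon)$ whenever the two moduli have the same order at zero. In particular, if $\theta$ is $\gamma$-Lipschitz in total variation on $\mathcal F_{\epsilon'}$, then

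$$R_n(\epsilon)\le10\gamma\sqrt{\frac{2d}{(\epsilon'-\epsilon)n}}.$$

The estimator is explicit and does not depend on the modulus. We first form the estimator that would be available if the contaminating distribution could be sampled directly. A linear transformation then turns it into a function of the actual data, without increasing its mean squared error. This step is a form of the comparison with erasure channels in Polyanskiy and Wu (2017).

The qualitative statement needs no enlargement of the neighborhood.

**Theorem 5.** *Let $0<\epsilon\le1$, and assume A4 or A5 on $\mathcal F_\epsilon$. The following are equivalent:*

*(i) Some sequence of estimators satisfies (1) on $\mathcal F_\epsilon$.*

*(ii) Some sequence of estimators converges to $\theta(F)$ in probability, uniformly on $\mathcal F_\epsilon$.*

*(iii) $\theta$ is uniformly continuous in total variation on $\mathcal F_\epsilon$.*

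### 4.2 Plug-in estimators

The continuity condition of Hampel (1971), imposed uniformly, suffices for the usual estimator. This does not follow from convergence of $F_n$ in the Prokhorov distance $\pi$, which is not uniform over $\mathcal F_\epsilon$ even on the real line.

**Theorem 6.** *Let $0<\epsilon<1$, and let $\theta$ be defined on all distributions and satisfy A4 or A5 on $\mathcal F_\epsilon$. Suppose that for every $\delta>0$ there is $\eta>0$ such that $|\theta(G)-\theta(F)|\le\delta$ whenever $F\in\mathcal F_\epsilon$ and $\pi(G,F)\le\eta$. Then $\hat\theta_n=\theta(F_n)$ satisfies (1) on $\mathcal F_\epsilon$.*

The delta method ordinarily requires differentiability in a norm in which $F_n-F$ is of order $n^{-1/2}$. For the present rules, uniform differentiability in total variation is enough.

**A6.** *The family $\mathcal G$ surrounds $\mathcal F$, and each $G\in\mathcal G$ has exactly one target $\theta(G)$. There are $M<\infty$, a nondecreasing function $r(s)=o(s)$, and measurable functions $I_G$ with $|I_G|\le M$ and $\int I_G\,dG=0$, such that*

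$$\Big|\theta(G')-\theta(G)-\int I_G\,dG'\Big|\le r(\mathrm{TV}(G,G'))\quad\text{for all }G,G'\in\mathcal G.$$

**Theorem 7.** *Assume A1 or A2, together with A6. Then, for every $\delta>0$,*

$$\lim_{n\to\infty}\sup_{F\in\mathcal F}\mathrm P_F\Big\{\sqrt n\,\Big|\hat\theta_n-\theta(F)-\int I_F\,dF_n\Big|>\delta\Big\}=0.$$

*Hence the bounded Lipschitz distance between the law of $\sqrt n(\hat\theta_n-\theta(F))$ and $N(0,\int I_FI_F^\top dF)$ tends to zero uniformly on $\mathcal F$.*

On a Euclidean space one may take $\mathcal F=\mathcal F_\epsilon$, with $\mathcal G$ a Kolmogorov ball about $F_0$ of any radius larger than $\epsilon$.

## 5 Further remarks

**Robustness alone is not sufficient.** Let $\mathcal X$ be the discrete union of disjoint sets $\mathcal X_k$ with $k$ elements, $k\ge1$, and one further point carrying $F_0$. The functional

$$\theta(F)=\sup_k\sum_{x\in\mathcal X_k}\min(F\{x\},1/k)$$

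is Lipschitz in total variation. It equals $\epsilon$ if $H$ is uniform on $\mathcal X_k$. It is at most $k^{-1/2}$ if $H$ is uniform on a random subset of $\mathcal X_k$ of size $\lfloor\sqrt k\rfloor$. For fixed $n$, the laws of the sample in these two cases merge as $k\to\infty$. Thus Theorem 5 fails without convex level sets.

**The continuity in A2 must be exact.** Let $U$ be uniform on $k$ points, and put $A(G)=\{x:G\{x\}>1/k\}$. Take an injection $c$ from the subsets of these points into $[0,\delta]$, and define $T(G)=(\mathrm{TV}(G,U),c(A(G)))$. This rule has convex level sets and is Lipschitz up to jumps of size $\delta$. Yet the level set of $U$ is $\{U\}$, at total variation distance at least $1-n/k$ from $F_n$. Arbitrarily small discontinuities therefore destroy Theorem 1.

**Convexity of the family is not sufficient.** Let $\mathcal X$ be the discrete union of the cubes $\{-1,1\}^k$. Let $U_k$ be uniform on the $k$th cube, let $dF_{kj}=(1+x_j)\,dU_k$, and let $\mathcal F$ be the convex hull of all these distributions. The weight $p_{kj}$ of $F_{kj}$ in $F\in\mathcal F$ is the $F$-integral of $x_j$ over the $k$th cube. For distinct unit vectors $u_{kj}\in\mathbb R^2$, put

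$$\theta(F)=\sum_{k,j}(2p_{kj}-1)_+\,u_{kj}.$$

At most one term is nonzero. Hence $\theta$ has convex level sets and is Lipschitz in total variation, so it is also weakly continuous on this discrete space. We have $\theta(U_k)=0$ and $|\theta(F_{kj})|=1$, while the $\chi^2$ divergence of $k^{-1}\sum_jF_{kj}^n$ from $U_k^n$ is $(2^n-1)/k$. No estimator is uniformly consistent.

**The factor $d$ in (2) is needed.** Let $F_0$ be uniform on $\{0,\dots,d\}$, let $\epsilon>0$, and put $\theta(F)=(\sqrt{F\{j\}})_{j=1}^d$. The modulus is at most $\sqrt2\,\eta$, while the local asymptotic minimax error is of order $\sqrt{d/n}$.

Several questions remain open. We do not know whether the upper bound in (2) holds with $\omega_\epsilon$ in place of $\omega_{\epsilon'}$ and a constant depending on $\epsilon$. The estimator attaining it is not meant for computation. Finally, equations based on U-statistics, such as those of generalized S-estimators, need not have convex level sets and are not covered.

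## Appendix: proofs

Measures on a finite set $S$ are identified with vectors. Let $L$ be a closed convex set of distributions on $S$, and let $\mathcal C=\{sG:s\ge0,\ G\in L\}$ be its cone. For $\nu\in\mathcal C$, the set

$$V(\nu)\doteq\{v:\nu\pm sv\in\mathcal C\text{ for some }s>0\}$$

is a linear subspace of $\mathbb R^{\operatorname{supp}\nu}$. Call $L$ *thick* if the codimension of $V(\nu)$ in that space is at most $d$ for every $\nu\in\mathcal C$.

**Lemma 1.** *Assume A1 or A2. If $F\in\mathcal P_0$ has support $S$ and $t\in T(F)$, there is a thick set $L$ of distributions on $S$ with $F\in L\subset L_t$.*

**Proof:** Under A1, take the selection $\xi$ that makes $t$ a root at $F$, and let $L$ be the set of $G$ on $S$ with $\int\xi\,dG=0$. Each $V(\nu)$ is defined by $d$ linear equations.

Under A2, let $L$ consist of the members of $L_t$ carried by $S$. Suppose that $V(G)$ has codimension greater than $d$ for some $G\in L$. Since $G\in V(G)$, there is a $(d+1)$-dimensional space $W$ of signed measures on $\operatorname{supp}G$, all of total mass zero, with $W\cap V(G)=\{0\}$.

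On a small sphere about the origin of $W$, the map $v\mapsto T(G+v)\in\mathbb R^d$ is defined and continuous. By the Borsuk–Ulam theorem, $T(G+v)=T(G-v)$ for some $v$ on this sphere. The corresponding level set is convex, so it contains $G$. Hence $G\pm v\in L$ and $v\in V(G)$, a contradiction. □

Now let $L$ be any thick set containing a distribution $F$ with support $S$. Consider

$$\phi_1(a,b)=a\log(a/b)-a+b,\qquad\phi_2(a,b)=\frac{(a-b)^2}{a+b},$$

extended to $[0,\infty)^2$ by lower semicontinuity. For $\mu\in[0,\infty)^S$, define

$$D_i(\mu)\doteq\min_{\nu\in\mathcal C}\sum_{x\in S}\phi_i(\mu_x,\nu_x).$$

The rank argument in the next lemma is related to the degrees of freedom calculation of Meyer and Woodroofe (2000) for Gaussian projections.

**Lemma 2.** *Each $D_i$ is convex, continuous and positively homogeneous, and $D_i(F)=0$. For each nonempty $S'\subset S$, its restriction to the face $(0,\infty)^{S'}$ has a locally Lipschitz gradient. Almost everywhere on that face,*

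$$\sum_{x\in S'}\mu_x\,\partial_x^2D_i\le c_id,\qquad\sum_{x\in S'}\mu_x(\partial_xD_2)^2\le2D_2,\tag{5}$$

*where $c_1=1$ and $c_2=32/27$.*

**Proof:** Each $\phi_i$ is nonnegative, jointly convex and positively homogeneous. It tends to infinity with $b$, locally uniformly in $a$. So the minimum is attained, and $D_i$ is convex, homogeneous and lower semicontinuous. It is finite because $F\in\mathcal C$ has full support. A finite convex function on a polyhedron is upper semicontinuous (Rockafellar, 1970, Theorem 10.2), so $D_i$ is continuous.

With $q=a/(a+b)$, differentiation gives

$$a\,\partial_a^2\phi_1=1,\qquad a\,\partial_a^2\phi_2=8q(1-q)^2\le c_2,\qquad a(\partial_a\phi_2)^2=q(3-2q)^2\phi_2\le2\phi_2.\tag{6}$$

Fix $\mu$ in the face and a minimizer $\nu$. The smooth function $\mu'\mapsto\sum_x\phi_i(\mu'_x,\nu_x)$ touches $D_i$ from above at $\mu$. By (6), its Hessian is locally bounded independently of $\nu$. Since $D_i$ is convex, it has a locally Lipschitz gradient on the face, given by $\partial_xD_i(\mu)=\partial_a\phi_i(\mu_x,\nu_x)$. The second inequality in (5) now follows from (6).

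Suppose that $D_i$ has a Hessian $Q$ at $\mu$, as it does almost everywhere. Let $J=S'\cap\operatorname{supp}\nu$, and put $\kappa_x=\partial_a^2\phi_i(\mu_x,\nu_x)$ for $x\in J$. Given $u\in\mathbb R^{S'}$ and $v\in V(\nu)$, use $\nu\pm sv$ as competitors in $D_i(\mu\pm su)$, add the two inequalities, and let $s\to0$. The terms with $x\notin J$ are linear in $s$. By homogeneity, the Hessian of $\phi_i$ at $(a,b)$ annihilates $(a,b)$. We obtain

$$0\le u^\top Qu\le\sum_{x\in J}\kappa_x\Big(u_x-\frac{\mu_x}{\nu_x}v_x\Big)^2.$$

The restrictions to $J$ of the vectors in $V(\nu)$ form a subspace of codimension at most $d$. So $Q$ vanishes on a subspace of codimension at most $d$, and its rank is at most $d$. Taking $v=0$ shows that the matrix with entries $\sqrt{\mu_x\mu_y}\,Q_{xy}$ has its eigenvalues in $[0,c_i]$. Its trace is therefore at most $c_id$. □

**Proof of Theorem 1 for $F\in\mathcal P_0$:** By Lemma 1, it suffices to prove the bounds with $L_t$ replaced by any thick set $L$ on $\operatorname{supp}F$ that contains $F$.

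Let $w_1,w_2,\dots$ be independent standard exponential variables, independent of the sample, and put $W_m=\sum_{j\le m}w_j\delta_{X_j}$. Take $D=D_1$ and $k=1$, or $D=D_2$ and any integer $k\ge1$, and write $c$ for the corresponding constant. Set

$$b_m=\mathrm E\,D(W_m)^k,\qquad B_k=\prod_{l=0}^{k-1}(cd+2l).$$

We show by induction on $k$ that

$$b_m\le B_k\quad\text{for all }m\ge k.\tag{7}$$

Given the sample, regard $f=D(W_m)^k$ as a function of $w_1,\dots,w_m$. The conditional law of $W_m$ has a density on a face. Hence (5) gives, almost surely,

$$\sum_jw_j\,\partial_j^2f\le k\{cd+2(k-1)\}\,D(W_m)^{k-1}.\tag{8}$$

In each variable $w_j$, the function $f$ is convex, continuous at zero and of polynomial growth. Its derivative is locally Lipschitz on $(0,\infty)$. Convexity and continuity give $w_j\partial_jf\to0$ as $w_j\to0$. Integration by parts against $e^{-w_j}$ therefore yields

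$$\mathrm E[w_j\partial_j^2f]=\mathrm E[(w_j-1)\partial_jf],\qquad\mathrm E[\partial_jf]=\mathrm Ef-\mathrm E[f|_{w_j=0}]=b_m-b_{m-1}.$$

These terms are integrable. Indeed, sublinearity of $D$ bounds $\partial_jf$ above by a polynomial in the weights, and convexity gives $w_j\partial_jf\ge f-f|_{w_j=0}$.

By Euler's identity, $\sum_jw_j\partial_jf=kf$. Take expectations in (8), using the induction hypothesis when $k>1$. For $m>k$ this gives

$$m\,b_{m-1}-(m-k)\,b_m\le kB_k.$$

Equivalently, the sequence

$$\frac{b_m-B_k}{m(m-1)\cdots(m-k+1)},\qquad m\ge k,$$

is nondecreasing. Its limit is zero, because $W_m/m\to F$ almost surely, $D$ is continuous with $D(F)=0$, and $D(\mu)$ is at most a constant times the mass of $\mu$. This proves (7).

Let $Z_i=nD_i(F_n)$. Jensen's inequality in the weights and (7) give $\mathrm EZ_1\le d$. Optimizing over the scale of $\nu$ shows that $D_1(F_n)=\min_{G\in L}\mathrm{KL}(F_n\|G)$, and (a) follows.

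In the same way, $\mathrm EZ_2^k\le B_k$ for $k\le n$. The choice $\nu=0$ shows that $Z_2\le n$, so for $k>n$ we also have $\mathrm EZ_2^k\le n^{k-n}B_n\le B_k$. Summing the exponential series,

$$\mathrm E\,e^{Z_2/3}\le3^{c_2d/2}\le e^{2d/3}.$$

The sequence $F_m$ is a reverse martingale, so $\exp\{nD_2(F_m)/3\}$, $m\ge n$, is a reverse submartingale. Doob's inequality gives

$$\mathrm P\{\sup_{m\ge n}nD_2(F_m)>2d+3z\}\le e^{-z}.$$

Finally, let $sG$ with $G\in L$ attain $D_2(F_m)$, and put $\alpha=1-h^2(F_m,G)$. Since $\phi_2(a,b)\ge(\sqrt a-\sqrt b)^2$,

$$D_2(F_m)\ge1+s-2\alpha\sqrt s\ge1-\alpha^2\ge h^2(F_m,G).$$

This proves (b). □

**Lemma 3.** *Assume A1 or A2, and let $\tau$ be a target for $g$ at $F$. There are random $F^{(N)}\in\mathcal P_0$ and $t_N\in T(F^{(N)})$ with the following properties. First, $g(t_N)\to\tau$ in probability. Second, for each fixed $m$, the unconditional law of a sample of size $m$ from $F^{(N)}$ tends to $F^m$ in total variation. Under A1, $t_N$ can be any fixed root $t$ with $g(t)=\tau$.*

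**Proof:** Let $\tilde F_N$ be the empirical distribution of an auxiliary sample from $F$. Drawing $m$ times from it repeats an index with probability at most $m^2/N$. Under A2 we can therefore take $F^{(N)}=\tilde F_N$.

Under A1, let $\xi$ be the selection associated with $t$, and let $W$ be the linear span of the support of its law. Discard a null set so that $\xi(x)\in\psi(x,t)\cap W$ everywhere. If $W=\{0\}$, take $F^{(N)}=\tilde F_N$ again.

Otherwise, zero is interior, relative to $W$, to the convex hull of the values of $\xi$. If it were not, a nonzero linear form on $W$ would be nonnegative on these values and have mean zero, so it would vanish almost surely. Hence the convex hull of finitely many values of $\xi$ contains a ball of $W$ about zero. Since $\int\xi\,d\tilde F_N\to0$, there are distributions $G_N$ on the corresponding points, and weights $s_N\to0$ almost surely, such that $\xi$ has mean zero under $F^{(N)}=(1-s_N)\tilde F_N+s_NG_N$. The total variation error is at most $m^2/N+m\,\mathrm Es_N$. □

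**End of the proof of Theorem 1:** Under A1, apply the finite case conditionally on $F^{(N)}$ and let $N\to\infty$. For (a), first truncate the statistic at a fixed level, and afterwards use monotone convergence. For (b), first restrict $m$ to a finite range, and afterwards let the range grow. □

**Proof of Theorems 2 and 3:** We treat a general $g$.

(a) Fix $n'\ge n$ and $\delta>0$. For a sample from $F^{(N)}$, Theorem 1(b) gives $t_N\in C_m(\eta)$ for all $n\le m\le n'$, with probability at least $1-e^{-z}$. By Lemma 3, under $F$,

$$\mathrm P\{\operatorname{dist}(\tau,g(C_m(\eta)))\le\delta\text{ for all }n\le m\le n'\}\ge1-e^{-z}.$$

Let $\delta\downarrow0$ and $n'\uparrow\infty$.

(b) We first show that the target exists under A2. Given $\delta$, choose $\eta$ from A3, and for large $n$ put $z_n=(n\eta^2-2d)/3$. Apply Theorem 1(b) to $n$ draws from $F_N$. Conditionally on no index being repeated, their empirical distribution and $F_N$ have the joint law of $(F_n,F_N)$. Hence

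$$\mathrm P\{|g(T(F_N))-g(T(F_n))|>\delta\}\le\mathrm P\{\operatorname{diam}g(C_n(\eta))>\delta\}+e^{-z_n}+n^2/N.$$

Taking first $n$ and then $N$ large shows that $g(T(F_N))$ is Cauchy in probability. Its limit is constant by the Hewitt–Savage zero-one law.

Under either assumption, part (a) now gives, for any target $\tau$,

$$\mathrm P_F\{\sup_{m\ge n}|g(\hat\theta_m)-\tau|>\delta\}\le\mathrm P_F\{\sup_{m\ge n}\operatorname{diam}g(C_m(\eta))>\delta\}+e^{-z_n}.$$

The right side tends to zero uniformly on $\mathcal F$. Any two targets lie, with positive probability, in a common set of diameter at most $\delta$, so they coincide. □

**Proof of Theorem 4:** For the lower bound, let $F,G\in\mathcal F_\epsilon$ satisfy $h^2(F,G)\le1/(4n)$, and put $\Delta=|\theta(F)-\theta(G)|$. By (4), the two mean squared errors of any estimator add up to at least

$$\frac{\Delta^2}2\int\min(dF^n,dG^n)\ge\frac{\Delta^2}8.$$

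So $R_n(\epsilon)\ge\Delta/4$.

For the upper bound, put $\eta^2=d/\{(\epsilon'-\epsilon)n\}$ and $\omega=\omega_{\epsilon'}(\eta)$. We may assume that $\omega<\infty$.

*Step 1: growth of the modulus.* Let $G_0,G_1\in\mathcal F_{\epsilon'}$ have densities $f_0,f_1$ with respect to a common measure. By the Cauchy–Schwarz inequality,

$$\Big|\frac d{du}\sqrt{f_0\cos^2u+f_1\sin^2u}\Big|\le|\sqrt{f_1}-\sqrt{f_0}|,\qquad0<u<\pi/2.$$

The segment from $G_0$ to $G_1$ thus has Hellinger length at most $2h(G_0,G_1)$. Cutting it into pieces of length at most $\eta$ gives

$$|\theta(G_0)-\theta(G_1)|\le\{1+2h(G_0,G_1)/\eta\}\,\omega.\tag{9}$$

In particular, $\theta$ is bounded.

*Step 2: an ideal estimator.* Define $\tilde T(H)=\theta((1-\epsilon')F_0+\epsilon'H)$. Under A4, its restriction to $\mathcal P_0$ satisfies A1 with the score

$$\epsilon'\psi(x,t)+(1-\epsilon')\int\psi(\cdot,t)\,dF_0.$$

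Here the integral is the set of integrals of selections, and parameters for which it is empty are removed. The second term is omitted if $\epsilon'=1$. Under A5, the restriction satisfies A2. In both cases $\tilde T(H)$ is the target at every $H$, where under A5 we use the almost sure weak convergence of empirical distributions.

Write $F\in\mathcal F_\epsilon$ as $(1-\epsilon')F_0+\epsilon'H$, and put $p=\epsilon'(\epsilon'-\epsilon)$. Add a symbol $*$ to $\mathcal X$, and let $Y_1,\dots,Y_n$ be independent with law $Q=(1-p)\delta_*+pH$. Let $k$ be the number of the $Y_j$ that differ from $*$, and let $H_k$ be their empirical distribution. Define

$$\Phi(Y_1,\dots,Y_n)=\tilde T(H_k),\qquad\text{with }\Phi=\theta(F_0)\text{ if }k=0.$$

By joint convexity, mixing two distributions with $(1-\epsilon')F_0$ multiplies $h^2$ by at most $\epsilon'$. Given $k\ge1$, Theorem 2(a) and (9) show that, for each $z\ge0$, with probability at least $1-e^{-z}$,

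$$|\Phi-\theta(F)|^2\le\Big\{2+\frac{8\epsilon'(2d+3z)}{k\eta^2}\Big\}\omega^2.$$

For $k=0$, (9) gives the bound $(2+8\epsilon'/\eta^2)\omega^2$. Integrate the tail, and use $2d+3\le5d$ and $\mathrm E(k+1)^{-1}\le1/(np)$. This gives

$$\mathrm E|\Phi-\theta(F)|^2\le\Big\{2+\frac{80\epsilon'd}{\eta^2}\,\mathrm E\frac1{k+1}\Big\}\omega^2\le82\,\omega^2.\tag{10}$$

*Step 3: transfer to the data.* For bounded measurable $f$ on $\mathcal X\cup\{*\}$, define

$$(Kf)(x)=(1-p)f(*)+(\epsilon'-\epsilon)\Big\{f(x)-(1-\epsilon')\int f\,dF_0\Big\}.$$

The operator $K$ does not depend on $F$. It satisfies $K1=1$ and $\int Kf\,dF=\int f\,dQ$. Since $F\ge(1-\epsilon)F_0$,

$$\epsilon'H=F-(1-\epsilon')F_0\ge\frac{\epsilon'-\epsilon}{1-\epsilon}F\ge(\epsilon'-\epsilon)F.$$

Consequently,

$$\operatorname{Var}_F(Kf)=(\epsilon'-\epsilon)^2\operatorname{Var}_F(f)\le p\operatorname{Var}_H(f)\le\operatorname{Var}_Q(f).$$

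Together with the equality of means, this gives $\|Kf\|_{L^2(F)}\le\|f\|_{L^2(Q)}$.

Apply $K$ to each argument of $\Phi$, coordinatewise, and set $\tilde\theta_n=(K^{\otimes n}\Phi)(X_1,\dots,X_n)$. Since $K1=1$, we have $\tilde\theta_n-\theta(F)=K^{\otimes n}\{\Phi-\theta(F)\}$. Using the norm inequality in one variable at a time, and then (10),

$$\mathrm E_F|\tilde\theta_n-\theta(F)|^2\le\mathrm E|\Phi-\theta(F)|^2\le82\,\omega^2.\qquad\square$$

**Proof of Theorem 5:** Clearly (i) implies (ii).

Assume (ii), and choose $n$ so that the error exceeds $\delta$ with probability below $1/3$ for every $F$. If $\mathrm{TV}(F,G)\le1/(3n)$, then $\mathrm{TV}(F^n,G^n)\le1/3$. Some sample therefore gives an estimate within $\delta$ of both $\theta(F)$ and $\theta(G)$. This proves (iii).

Assume (iii), so that $\omega_\epsilon(\eta)\to0$ as $\eta\to0$. Replace each observation, with probability $s=n^{-1/2}$, by a draw from $F_0$. The new distribution belongs to $\mathcal F_{(1-s)\epsilon}$ and is within Hellinger distance $\sqrt s$ of $F$. Apply Theorem 4 to the pair $((1-s)\epsilon,\epsilon)$, and average the estimator over the replacement. This gives

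$$R_n(\epsilon)\le\omega_\epsilon(\sqrt s)+10\,\omega_\epsilon\big(\sqrt{d/(s\epsilon n)}\big)\to0.$$

Now form $b=\lfloor\sqrt n\rfloor$ disjoint blocks of size $b$, apply such an estimator to each, and take the coordinatewise median. For large $n$, uniformly in $F$, a given coordinate of a block estimate errs by more than $\delta$ with probability at most $1/16$. The median then does so with probability at most $2^b16^{-b/2}=2^{-b}$. This is summable in $n$, which proves (i). □

**Proof of Theorem 6:** Generate the sample from $F=(1-\epsilon)F_0+\epsilon H$ using independent labels, an $F_0$-sequence and an $H$-sequence. Let $k_m$ count the observations from $H$ among the first $m$, and put $F_m^*=(1-\epsilon)F_0+\epsilon H_{k_m}\in\mathcal F_\epsilon$. When $0<k_m<m$,

$$\pi(F_m,F_m^*)\le|k_m/m-\epsilon|+\pi\big((F_0)_{m-k_m},F_0\big).$$

The right side tends to zero almost surely, and its law as a process does not depend on $H$. So $\theta(F_m)-\theta(F_m^*)\to0$ in the uniform sense of (1).

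Since $\pi\le\mathrm{TV}$, the rule $\tilde T$ of Step 2 above, with $\epsilon'=\epsilon$, is uniformly continuous in total variation. It therefore satisfies A3 on the class of all distributions. By Theorem 2(b), $\theta(F_m^*)=\tilde T(H_{k_m})\to\theta(F)$ in the same uniform sense. □

**Proof of Theorem 7:** *Step 1: finite support.* Let $F\in\mathcal P_0\cap\mathcal G^\circ$, and work on the event $F_n\in\mathcal G^\circ$. All stochastic orders in this step are uniform in such $F$.

Take $L$ from Lemma 1. Let $\mathcal E$ be the space of real functions on $\operatorname{supp}F$ that have mean zero under every member of $L$. These functions annihilate $V(F)$, so $\dim\mathcal E\le d$. Its unit ball $\mathcal E_1$ for the supremum norm has $\delta$-nets of size at most $(3/\delta)^d$ for $\delta\le1$. Chebyshev's inequality, applied to these nets and to an orthonormal basis, gives

$$\sup_{e,f\in\mathcal E_1}\Big|\int ef\,d(F_n-F)\Big|=o_P(1),\qquad\sup_{e\in\mathcal E,\ \|e\|_{L^2(F)}\le1}\Big|\int e\,dF_n\Big|=O_P(n^{-1/2}).\tag{11}$$

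The proof of Theorem 1 supplies $G\in L$ with $\mathrm{TV}(G,F_n)=O_P(n^{-1/2})$. We may assume that this distance is below $\eta_0/2$. The functional $\theta$ is constant on $L\cap\mathcal G$. Differentiating along segments of $L$ shows that the coordinates of $I_F$ and $I_G$ belong to $\mathcal E$. Since $\theta(G)=\theta(F)$, A6 gives

$$\theta(F_n)-\theta(F)=\int I_G\,dF_n+o_P(n^{-1/2}).$$

By (11), it remains to prove that $\|I_G-I_F\|_{L^2(F)}=o_P(1)$.

Fix $f\in\mathcal E_1$ and $0<s<\min(1,\eta_0)/2$. For a distribution $Q$ on $\operatorname{supp}F$, let $Q^f$ be $(1+sf)Q$ normalized, so that $\mathrm{TV}(Q^f,Q)\le s$. Let $L'$ be the thick set that Lemma 1 provides for $F^f$. The set $\{Q:Q^f\in L'\}$ contains $F$, and it is thick because its cone is a positive diagonal image of the cone of $L'$. It therefore contains a distribution within $o_P(1)$ of $F_n$ in total variation. By A6, $\theta(F_n^f)-\theta(F^f)=o_P(1)$.

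Expand $\theta(F_n^f)$ at $G$ and $\theta(F^f)$ at $F$. By (11), $\int I_G\,dF_n^f=s\int I_Gf\,dF+o_P(1)$. Hence

$$s\Big|\int(I_G-I_F)f\,dF\Big|\le2r(2s)+o_P(1).$$

As $s$ is arbitrarily small, the integral is $o_P(1)$. The nets extend this to the supremum over $f\in\mathcal E_1$. Taking for $f$ each coordinate of $(I_G-I_F)/(2M)$ completes the step.

*Step 2: arbitrary $F\in\mathcal F$.* Let $\tilde F_N$ be the empirical distribution of an auxiliary sample $Y_1,\dots,Y_N$ from $F$. With probability tending to one it belongs to $\mathcal G^\circ$. By Theorem 2(a) and A6, $\theta(\tilde F_N)\to\theta(F)$ in probability.

Fix $0<s<\min(1,\eta_0)/2$ and condition on $Y_1=y$. The distribution $(1-s)\tilde F_N+s\delta_y$ can be coupled, within $o_P(1)$ in total variation, with the empirical distribution of $\lfloor N/(1-s)\rfloor$ draws from $(1-s)F+s\delta_y$. Theorem 2(a) and A6 again give

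$$\theta((1-s)\tilde F_N+s\delta_y)\to\theta((1-s)F+s\delta_y)\quad\text{in probability}.$$

The corresponding difference quotients are within $r(s)/s$ of $I_{\tilde F_N}(y)$ and $I_F(y)$. Hence $I_{\tilde F_N}(Y_1)-I_F(Y_1)\to0$ in probability.

For fixed $n$, apply Step 1 to $n$ draws from $\tilde F_N$, and let $N\to\infty$. The law of these draws tends to $F^n$ in total variation. By the preceding limits and exchangeability, $\theta(\tilde F_N)$ and $I_{\tilde F_N}$ may be replaced by $\theta(F)$ and $I_F$. The uniform bound of Step 1 thus holds for $F$, with $\delta$ doubled. The excluded event $F_n\notin\mathcal G^\circ$ has probability at most $p_n$. The last assertion follows from the central limit theorem for uniformly bounded vectors. □
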